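# How Much of a Split-Sample Goodness-of-Fit Statistic Is Noise? A Universal Gaussian Factor in the BAGofT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BAGofT assesses a classification procedure by learning a partition on a training set and computing a chi-squared *p*-value on a validation set. In practice, the *p*-values of many random splits are averaged. Since any algorithm may produce the partition, their dependence appears uncontrollable, and the standard correction that is valid for every algorithm doubles the average. We show that the dependence is always limited when the number of groups grows. Under the null hypothesis, the standardized statistic of each split asymptotically contains a Gaussian summand that is independent of the data and of the other splits. This summand carries at least $4/7$ of the variance for equal splits, and at least $67.6\%$ for a vanishing validation fraction. No stability of the algorithm is assumed. In the latter regime, a 5% test may reject when the mean of many *p*-values is below $0.185$, instead of $0.025$, with no bootstrap. The limiting null probabilities that the mean and the median fall below $x$ are at most $x^{5.17}$ and $x^{3.08}$ for small $x$. The theorem covers all adaptively chosen quadratic statistics with no dominant eigenvalue, and its constant is optimal in that class at every splitting ratio.

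*Keywords:* adaptive partition, goodness-of-fit test, multiple data splitting, combining *p*-values

## 1 Introduction

The binary adaptive goodness-of-fit test (BAGofT) of Zhang, Ding and Yang (2023) separates the search for a defect from its confirmation. A training set is used to fit a classifier and to partition the covariate space. A validation set then supplies a Pearson-type statistic. The partition may come from any algorithm, and the number of groups may grow with the sample size.

The authors recommend repeating the split and averaging the *p*-values. Their theory concerns one split, and they calibrate the average with a bootstrap that reruns the whole procedure. This leads to the following question: *If the partition algorithm is arbitrary, how strongly can it make different random splits agree?*

The validation set of one split can lie almost entirely inside the training set of another. One might therefore expect that a suitable algorithm can create any dependence at all.

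Existing methods for combining splits take one of two approaches. The first allows arbitrary dependence. Twice the mean is then a valid *p*-value (Rüschendorf, 1982; Meng, 1994), as is twice the median (Meinshausen, Meier and Bühlmann, 2009). The factor two for the mean cannot be reduced under exchangeability alone (Choi and Kim, 2023). Gasparin, Wang and Ramdas (2025) improve these rules by using the order of the *p*-values or extra randomization.

The second approach restricts the algorithm. Guo and Shah (2025) use subsampling and require the aggregated statistic to have a limit law. Chen and Lei (2026) use stability conditions to cross-fit a test for black-box classifiers. Two recent preprints (arXiv:2612.41595 and arXiv:2612.42377) do give bounds over all learners, but for the variance and standard error of cross-validation. The latter also considers learners that choose the best of many options, as our extremal examples do.

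We show that a test with many groups allows a guarantee much stronger than the first approach without the assumptions of the second. Let $\rho$ be the limiting validation fraction. Every limit of the standardized statistics from independent random splits has the form

$$Z_b=\sqrt{c_\rho}\,\zeta_b+\sqrt{1-c_\rho}\,G_b,\qquad b=1,2,\ldots \tag{1}$$

Here the $\zeta_b$ are standard normal and may be dependent. The $G_b$ are independent standard normal variables, independent of $(\zeta_b)$. The constant is

$$c_\rho=\max_{d\ge2}\frac{\binom d2\rho^2(1-\rho)^{d-2}}{1-(1-\rho)^d}\quad(0<\rho<1),\qquad c_0=\max_{\beta>0}\frac{\beta^2}{2(e^\beta-1)}=0.3238\ldots \tag{2}$$

The proof combines random restrictions (Linial, Mansour and Nisan, 1993) with a decomposition of polynomials into nearly Gaussian pieces. Decompositions of this type are due to Kane (2017), De and Servedio (2014), and Herry, Malicet and Poly (2024). We prove the version that we need.

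Section 2 formulates the problem, and Section 3 states the results. Section 4 gives critical values, and Section 5 discusses limitations. The proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Setup

We condition on the covariates $x_1,\ldots,x_n$ throughout. The responses $Y_i$ are independent Bernoulli variables with success probabilities $\pi_i=\pi(x_i)$. Write
$$\varepsilon_i=\frac{Y_i-\pi_i}{\sqrt{\pi_i(1-\pi_i)}}.$$

A split consists of a uniformly random validation set $S\subset\{1,\ldots,n\}$ of size $n_2$ and a random seed. Let $\mathcal T$ be the $\sigma$-field generated by $S$, the seed, and $(Y_i)_{i\notin S}$. Different splits are independent copies applied to the same data. We assume that $n_2\to\infty$ and $n_2/n\to\rho\in[0,1)$.

### 2.2 The BAGofT with many groups

The fitted probabilities $\hat\pi_i$ and the partition $I_1,\ldots,I_{K_n}$ of $S$, including $K_n$, may be any $\mathcal T$-measurable objects. The statistic and its *p*-value are
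$$T=\sum_{k=1}^{K_n}\frac{\{\sum_{i\in I_k}(Y_i-\hat\pi_i)\}^2}{\sum_{i\in I_k}\hat\pi_i(1-\hat\pi_i)},\qquad p=1-F_{\chi^2_{K_n}}(T).$$

**Condition 1 (Bounded true probabilities).** There is a constant $\kappa>0$ with $\kappa\le\pi_i\le1-\kappa$ for all $i$ and $n$.

**Condition 2 (Many groups, none small).** $K_n\to_p\infty$ and $\min_k|I_k|\to_p\infty$.

**Condition 3 (Accuracy under $H_0$).** $n_2\max_{i\in S}(\hat\pi_i-\pi_i)^2=O_p(1)$.

If the procedure converges uniformly at rate $r_{n_1}$ on $n_1=n-n_2$ observations, Condition 3 holds when $n_2=O(r_{n_1}^{-2})$. This includes the range $n_2=o(r_{n_1}^{-6/5})$ of Zhang, Ding and Yang. For a procedure with the parametric rate, it allows every splitting ratio.

### 2.3 Adaptive quadratic statistics

**Definition 1.** An *adaptive quadratic statistic* is
$$Z=\sum_{i<j}a_{ij}\varepsilon_i\varepsilon_j,$$
where $a$ is a $\mathcal T$-measurable symmetric matrix with zero diagonal, supported on $S\times S$, such that $\sum_{i<j}a_{ij}^2\to_p1$ and $\|a\|_{\rm op}\to_p0$.

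This class also covers weighted groups and residual statistics with a learned kernel, provided that no eigenvalue dominates.

**Proposition 1 (Quadratic form of the BAGofT).** *Under Conditions 1–3, there is an adaptive quadratic statistic $Z$ such that*
$$(T-K_n)/\sqrt{2K_n}=Z+o_p(1),\qquad p=\Phi(-Z)+o_p(1).$$

## 3 Theory for Repeated Splitting

### 3.1 The Gaussian factor

Let $\nu_n$ be the conditional law of $Z$ given all the responses. It is the histogram that one would obtain by splitting the same data indefinitely.

**Theorem 1 (Universal Gaussian factor).** *Assume Condition 1, and let $Z$ be any adaptive quadratic statistic. The sequence of random measures $\nu_n$ is tight, and each of its limits in distribution has the form*
$$\nu=\lambda*\mathcal N(0,1-c_\rho),$$
*where $\lambda$ is a random probability measure with $E\lambda=\mathcal N(0,c_\rho)$. Consequently, every limit of $(Z_1,Z_2,\ldots)$ has the form (1).*

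The theorem does not require convergence, and the limits need not be jointly normal.

The constant has a simple interpretation. Splits can agree only through features of the full data. Consider a feature that is a diffuse homogeneous polynomial of degree $d$. Each of its monomials contains about $J\sim{\rm Bin}(d,\rho)$ validation responses. The training set reveals the part with $J=0$, and a quadratic statistic can correlate only with the part with $J=2$. The statistic therefore captures at most the fraction $P(J=2\mid J\ge1)$ of what the training set leaves unknown. This is the ratio in (2). The proof shows that features of this kind account for all the dependence.

### 3.2 The mean and the median of the *p*-values

Let $\bar p$ and $p_{\rm med}$ be the mean and median of the *p*-values from $B$ splits. With $c=c_\rho$ and independent standard normal $\zeta,G_1,G_2,\ldots$, define
$$Q_B=\frac1B\sum_{b=1}^B\Phi\big(-\sqrt c\,\zeta-\sqrt{1-c}\,G_b\big),\qquad Q_\infty=\Phi\Big(-\zeta\sqrt{\tfrac{c}{2-c}}\Big).$$
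Let $t_{\alpha,B}$ be the conditional mean of $Q_B$ given that it is below its $\alpha$-quantile.

**Corollary 1 (Calibration for every algorithm).** *Assume Condition 1 and $p=\Phi(-Z)+o_p(1)$ for an adaptive quadratic statistic $Z$. In particular, this holds for the BAGofT under Conditions 1–3.*

*(a) For fixed $B$, $\limsup_nP(\bar p\le t_{\alpha,B})\le\alpha$. If $B\to\infty$ with $n$, the same holds with $t_{\alpha,\infty}$.*

*(b) If $B\to\infty$, then for $0<x<1/2$ and $z=-\Phi^{-1}(x)$,*
$$\limsup_nP(\bar p\le x)\le2\Phi\Big(\sqrt{\tfrac{2-c}{c}}\;\Phi^{-1}(2x)\Big),\qquad \limsup_nP(p_{\rm med}\le x)\le3\Phi\Big(-\frac{z-1}{\sqrt c}\Big).$$
*As $x\to0$, these bounds are $x^{(2-c)/c+o(1)}$ and $x^{1/c+o(1)}$.*

The doubling rules give $2x$ in both cases. Thus the improvement is in the exponent, and not only in the constant.

### 3.3 Sharpness

We say that a class of tests *attains* $\gamma$ if, for every small $x$, it contains a sequence of tests such that, with $\pi_i=\hat\pi_i=1/2$ and $B\to\infty$,
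$$\liminf_nP(p_{\rm med}\le x)\ge x^{1/\gamma+o(1)}.$$
Here $o(1)$ refers to $x\to0$. The covariates are taken to be distinct. By the proof of Corollary 1(b), representation (1) cannot hold throughout such a class with a constant smaller than $\gamma$.

**Theorem 2 (Extremal algorithms).** *Fix any sequence $n_2\to\infty$ with $n_2/n\to\rho\in[0,1)$.*

*(a) Adaptive quadratic statistics attain $c_\rho$. Hence the constant in Theorem 1 and the median exponent in Corollary 1 are optimal.*

*(b) BAGofT partitions satisfying Condition 2 attain $\rho/(2-\rho)$ if $\rho>0$, and $c_0/4$ if $\rho=0$. The first value equals $c_\rho$ when $\rho\ge2/3$.*

*(c) If $\rho>0$, BAGofT partitions with two groups attain $1$.*

Part (b) shows that BAGofT splits need not become independent even when the validation fraction vanishes. Part (c) shows that the growth of $K_n$ cannot be dropped from the assumptions.

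## 4 Practical Guidelines

Table 1 covers the three splitting ratios advocated by Zhang, Ding and Yang. Their choice $n_2=5\sqrt n$ corresponds to $\rho=0$.

**Table 1.** Rounded constants for many splits. The doubling rule uses the threshold $0.025$ in every column.

| Validation fraction $\rho$ | $1/2$ | $1/4$ | $1/10$ | $0$ |
|---|---|---|---|---|
| $c_\rho$ | 0.429 | 0.361 | 0.337 | 0.324 |
| Median exponent $1/c_\rho$ | 2.33 | 2.77 | 2.97 | 3.09 |
| Mean exponent $(2-c_\rho)/c_\rho$ | 3.67 | 4.54 | 4.94 | 5.18 |
| Valid 5% threshold $t_{0.05,\infty}$ for $\bar p$ | 0.145 | 0.170 | 0.180 | 0.185 |
| Upper limit on any valid threshold | 0.215 | 0.240 | 0.251 | 0.258 |

The last row refers to thresholds that are valid for all adaptive quadratic statistics. It is derived at the end of Appendix A.5.

For finite $B$, the threshold $t_{\alpha,B}$ can be computed from normal random numbers, with no refitting. To use these thresholds, the partition algorithm should be given a growing lower limit on the number of groups.

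As an illustration of the gain, suppose that under an alternative the $Z_b$ are independent $\mathcal N(\delta,1)$ variables and $\rho=0$. Then $\bar p\to\Phi(-\delta/\sqrt2)$ as $B\to\infty$. Our threshold detects every $\delta>1.27$, whereas doubling requires $\delta>2.77$. A single split has power one half at $\delta=1.64$.

## 5 Conclusion and Discussion

With many groups, a fixed share of the variance of the BAGofT statistic is noise from the split, whatever algorithm chooses the groups. Averaging removes this share, so the mean *p*-value can be compared with a threshold well above the nominal level.

The results have three limitations. First, the proof uses compactness and does not say how many groups suffice in a given sample. Second, $c_\rho$ is optimal for quadratic statistics, but we have not determined the best constant for partition statistics alone at the ratios in Table 1. It lies in $[1/3,3/7]$ for equal splits and in $[c_0/4,c_0]$ for $\rho=0$. Third, the exponent for the mean is a guarantee that we do not claim to be optimal. For quadratic statistics with $\rho=0$, the optimal exponent lies between $5.17$ and $e^2-1\approx6.39$.

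## Appendix A Proofs of the Main Results

Appendix A.1 proves Proposition 1. Appendix A.2 establishes three lemmas, from which A.3 derives Theorem 1. Appendices A.4 and A.5 prove Corollary 1 and Theorem 2. Constants $C$ may depend on $\kappa$ and on polynomial degrees, but not on $n$.

### A.1 Proof of Proposition 1

Write $K=K_n$, $\underline m=\min_k|I_k|$, and $\Delta=\max_{i\in S}|\hat\pi_i-\pi_i|$. For $i\in I_k$, define
$$w_i^2=\frac{\pi_i(1-\pi_i)}{\sum_{j\in I_k}\pi_j(1-\pi_j)},\quad w_i>0,\qquad \xi_k=\sum_{i\in I_k}w_i\varepsilon_i.$$
Given $\mathcal T$, the $\xi_k$ are independent with mean zero and variance one.

When $\Delta$ is small, $T=\sum_k(1+e_k)(\xi_k+h_k)^2$, where $e_k,h_k$ are $\mathcal T$-measurable, $|e_k|\le C\Delta$, and $\sum_kh_k^2\le Cn_2\Delta^2$. Taking conditional moments gives
$$T-\sum_k\xi_k^2=O_p\big(K\Delta+\sqrt{n_2}\,\Delta+n_2\Delta^2\big).$$
Since $K\le n_2/\underline m$, Conditions 2 and 3 make this $o_p(\sqrt K)$.

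Set $a_{ij}=\sqrt{2/K}\,w_iw_j$ for distinct $i,j$ in the same group, and $a_{ij}=0$ otherwise. Then $\sum_{i<j}a_{ij}^2=1-O(1/\underline m)$, $\|a\|_{\rm op}\le\sqrt{2/K}$, and
$$\frac{\sum_k\xi_k^2-K}{\sqrt{2K}}=Z+\frac{\sum_{i\in S}w_i^2(\varepsilon_i^2-1)}{\sqrt{2K}}.$$
The last term has conditional mean zero and variance $O(1/\underline m)$. Finally, the distribution function of $(\chi_K^2-K)/\sqrt{2K}$ converges uniformly to $\Phi$. ∎

### A.2 Three lemmas

We may assume that
$$\Big|\sum_{i<j}a_{ij}^2-1\Big|+\|a\|_{\rm op}\le\delta_n\quad\text{surely, for some }\delta_n\to0. \tag{3}$$
Indeed, on an event of vanishing probability we can replace $a$ by the normalized adjacency matrix of a maximal matching of $S$. This does not affect the limits of $\nu_n$.

Every function $F$ of $\varepsilon$ is a multilinear polynomial. Define $\partial_iF$ by $F=E_iF+\varepsilon_i\partial_iF$, where $E_i$ integrates out $\varepsilon_i$. The orthonormality of the monomials gives
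$${\rm Var}\,F\le\sum_iE(\partial_iF)^2,\qquad jE(PR)=\sum_iE(\partial_iP\,\partial_iR), \tag{4}$$
where $P$ is homogeneous of degree $j$ and $R$ is arbitrary. Direct calculation gives
$$\partial_i(PR)=P\,\partial_iR+R\,\partial_iP+\theta_i\,\partial_iP\,\partial_iR,\qquad \theta_i=E\varepsilon_i^3-2\varepsilon_i,\quad|\theta_i|\le C. \tag{5}$$
We also use hypercontractivity: $\|F\|_q\le C_{q,d,\kappa}\|F\|_2$ if $F$ has degree at most $d$ (O'Donnell, 2014, Chapter 10). By Minkowski's inequality, this extends to Euclidean norms of arrays of polynomials. All these facts also hold conditionally on $\mathcal T$, in the variables $\varepsilon_S$.

In this subsection, limits are taken along a fixed free ultrafilter on the sample sizes. Thus bounded sequences and tight sequences of laws converge. A *polynomial* means a sequence of polynomials with bounded degree and bounded $L^2$ norm. We call $F$ *flat* if its Hessian $\nabla^2F=(\partial_i\partial_jF)$ satisfies $\|\nabla^2F\|_{\rm op}\to_p0$. Linear polynomials are flat.

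The Euclidean norm of any array of derivatives of a polynomial is bounded in every $L^q$. Therefore, convergence to zero in probability of the operator norms below implies convergence in every $L^q$.

**Lemma 1 (Flat polynomials generate all polynomials).** *For every polynomial $H$ and $\eta>0$, there are flat homogeneous polynomials $F_1,\ldots,F_k$ and a fixed real polynomial $\Psi$ such that*
$$\lim\|H-\Psi(F_1,\ldots,F_k)\|_2\le\eta.$$

*Proof.* Let $\mathcal H_d$ be the space of homogeneous polynomials of degree $d$, with inner product $\lim E(PR)$ and with null elements identified. It is an ultraproduct of Hilbert spaces, and hence is complete. Let $\mathcal A_d$ be the span of products of flat homogeneous polynomials with total degree at most $d$.

We show by induction that every polynomial of degree at most $d$ is in the closure of $\mathcal A_d$. This is immediate for $d\le1$.

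For $d\ge2$, let $\mathcal D_d\subset\mathcal H_d$ be the closed span of the degree-$d$ parts of products $PR$, with $P\in\mathcal H_s$, $R\in\mathcal H_{d-s}$, and $1\le s<d$. By induction and hypercontractivity, $P$ and $R$ are $L^4$ limits of elements of $\mathcal A_s$ and $\mathcal A_{d-s}$. So $PR$ is in the closure of $\mathcal A_d$. Its lower-degree part is also in that closure, by induction. It remains to prove that every $F\in\mathcal H_d$ orthogonal to $\mathcal D_d$ is flat.

For $s,t\ge1$ with $s+t\le d$, let $M_{s,t}$ be the matrix with entries $\partial_I\partial_JF$, indexed by ordered tuples $I$ and $J$ of lengths $s$ and $t$. Entries with a repeated index vanish. We prove $\|M_{s,t}\|_{\rm op}\to0$ by downward induction on $s+t$. The argument is a form of the iterated matrix Khintchine inequality (Haagerup and Pisier, 1993).

If $s+t=d$, the matrix is deterministic. For unit vectors $g,h$, we have $g^{\rm T}M_{s,t}h=E(FPR)$, where $P=\sum_Ig_I\varepsilon_I$ and $R=\sum_Jh_J\varepsilon_J$. These sums run over tuples of distinct indices, and $\varepsilon_I=\prod_{i\in I}\varepsilon_i$. Take $g,h$ to be leading singular vectors. Orthogonality to $\mathcal D_d$ gives the claim.

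If $e=d-s-t\ge1$, the entries of $M=M_{s,t}$ are homogeneous of degree $e$. By (4),
$$\|E(MM^{\rm T})\|_{\rm HS}=e^{-1}\|E(M_{s,t+1}M_{s,t+1}^{\rm T})\|_{\rm HS}\le E\big(\|M_{s,t+1}\|_{\rm op}\|M_{s,t+1}\|_{\rm HS}\big)\to0.$$
The matrices $\partial_iM$, stacked vertically, form $M_{s+1,t}$. Applying (4) and (5) entrywise gives
$$E\|MM^{\rm T}-E(MM^{\rm T})\|_{\rm HS}^2\le CE\big\{\|M_{s+1,t}\|_{\rm op}^2\big(\|M\|_{\rm HS}^2+\|M_{s+1,t}\|_{\rm HS}^2\big)\big\}\to0.$$
Hence $E\|M\|_{\rm op}^4\le E\|MM^{\rm T}\|_{\rm HS}^2\to0$. Since $M_{1,1}=\nabla^2F$, the proof is complete. ∎

Write $F^{(j)}$ for the sum of the monomials of $F$ that have exactly $j$ indices in $S$. Let $b(d,j)=\binom dj\rho^j(1-\rho)^{d-j}$.

**Lemma 2 (Conditional normality).** *Let $F_1,\ldots,F_k$ be flat homogeneous polynomials of degrees $d_l\ge2$, orthonormal in the limit. Let $L$ be a finite vector of linear polynomials. Put*
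$$U=(F_l^{(0)})_{l\le k},\qquad V=\big(Z,(F_l^{(j)})_{l\le k,\ 1\le j\le d_l}\big),\qquad\Sigma={\rm Cov}(V\mid\mathcal T).$$
*In the limit law of $(\Sigma,U,L,V)$, the conditional law of $V$ given $(\Sigma,U,L)$ is $\mathcal N(0,\Sigma)$. Under this conditional law, $Z$ has variance one and is uncorrelated with $F_l^{(j)}$ for $j\ne2$. The $F_l^{(j)}$ are independent, with variances $b(d_l,j)$.*

*Proof.* The use of Hessians follows the second-order Poincaré method of Chatterjee (2009).

*Step 1: Hessians and first derivatives.* Let $F$ be one of the $F_l$, of degree $d$. Let $\mathsf T_t$ be the averaging operator that keeps each coordinate in $S$ with probability $t$ and otherwise resamples it. Then $\mathsf T_tF=\sum_jt^jF^{(j)}$ and
$$\nabla^2\mathsf T_tF=D_t(\mathsf T_t\nabla^2F)D_t,$$
where $D_t$ is diagonal, with entries $t$ on $S$ and $1$ elsewhere. Jensen's inequality and interpolation at $d+1$ fixed values of $t\in[0,1]$ show that each $F^{(j)}$ is flat, uniformly in $S$.

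By (4),
$$\max_iE(\partial_iF)^2\le\max_i\sum_hE(\partial_h\partial_iF)^2\le E\|\nabla^2F\|_{\rm op}^2\to0. \tag{6}$$
The same bound holds for $F^{(j)}$ given $S$. For $Z$, we have $E\{(\partial_iZ)^2\mid\mathcal T\}\le\|a\|_{\rm op}^2$ when $i\in S$. Hypercontractivity now shows that each coordinate $P$ of $V$ satisfies
$$E\max_{i\in S}|\partial_iP|^4\le E\sum_{i\in S}(\partial_iP)^4\to0. \tag{7}$$

*Step 2: Covariances.* Let $P$ be a coordinate of $V$, with degree $j$ in $\varepsilon_S$. Let $R$ be a coordinate of $V$ or $L$, and put $\Gamma=\sum_{i\in S}\partial_iP\,\partial_iR$. By (4), $E(\Gamma\mid\mathcal T)=jE(PR\mid\mathcal T)$. By (5),
$$\sum_h(\partial_h\Gamma)^2\le C\big(\|\nabla^2P\|_{\rm op}^2|\nabla R|^2+\|\nabla^2R\|_{\rm op}^2|\nabla P|^2+\|\nabla^2P\|_{\rm op}^2\|\nabla^2R\|_{\rm HS}^2\big).$$
Apply this with all derivatives restricted to $S$, where the Hessian of $Z$ is $a$. The conditional form of (4) gives
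$$\Gamma/j-E(PR\mid\mathcal T)\to0\quad\text{in }L^2. \tag{8}$$

If neither $P$ nor $R$ is $Z$, we can also apply the bound with derivatives in all coordinates, conditionally on $S$. This gives $E(PR\mid\mathcal T)-E(PR\mid S)\to0$ in $L^2$.

Homogeneous polynomials of different degrees are orthogonal. It follows that ${\rm Cov}(V,L\mid\mathcal T)\to0$, and that $Z$ is conditionally uncorrelated with $F_l^{(j)}$ for $j\ne2$.

It remains to consider two of the $F_l$ with the same degree $d$, say $F=\sum_Af_A\varepsilon_A$ and $F'=\sum_Af_A'\varepsilon_A$. Parts with different $j$ are orthogonal, and
$$E(F^{(j)}F'^{(j)}\mid S)=\sum_Af_Af_A'\,1\{|A\cap S|=j\}.$$
The mean of this sum tends to $b(d,j)\lim E(FF')$. In its variance, pairs of disjoint sets contribute $o(1)$, because their indicators have uniformly vanishing covariance and $\sum_A|f_Af'_A|$ is bounded. Intersecting pairs contribute at most $\sum_iE(\partial_iF)^2E(\partial_iF')^2$, which vanishes by (6). This identifies $\Sigma$, since ${\rm Var}(Z\mid\mathcal T)\to1$ by (3).

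*Step 3: Characteristic functions.* Fix $u$, and let $R=t\cdot V+u\cdot L$ and $\psi(t)=E(e^{\mathrm iR}\mid\mathcal T)$. The $\varepsilon_i$ are bounded, so
$$\partial_ie^{\mathrm iR}=\mathrm ie^{\mathrm iR}\partial_iR+O\{(\partial_iR)^2\}.$$
Apply the identity in (4) to $E(Pe^{\mathrm iR}\mid\mathcal T)$ for each coordinate $P$ of $V$. The remainder terms sum to at most
$$C\max_{i\in S}|\partial_iP|\sum_{i\in S}(\partial_iR)^2,$$
which vanishes in $L^1$ by (7). Together with (8), this gives $\nabla\psi(t)=-\Sigma t\,\psi(t)+o(1)$ in $L^1$, uniformly over bounded $t$. Integration along the segment from $0$ to $t$ yields
$$\psi(t)=e^{-t^{\rm T}\Sigma t/2}E(e^{\mathrm iu\cdot L}\mid\mathcal T)+o(1)\quad\text{in }L^1.$$
Multiply by a bounded continuous function of the $\mathcal T$-measurable pair $(\Sigma,U)$, take expectations, and pass to the limit. ∎

With $k=0$, Lemma 2 shows that $Z\to_d\mathcal N(0,1)$, for every $\rho\in[0,1)$.

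**Lemma 3 (Only bounded degrees matter).** *Suppose that $\rho>0$. For every bounded continuous $\varphi$ and $\eta>0$, there is a polynomial $H$ with $\lim\|\nu_n(\varphi)-H\|_2\le\eta$.*

*Proof.* All moments of $Z$ are bounded, and polynomials are dense in $L^2$ of the normal law. So there is a fixed real polynomial $q$, of degree $e$ say, with $\lim\|\varphi(Z)-q(Z)\|_2\le\eta/2$.

Given the split, expand $q(Z)=\sum_Aq_A\varepsilon_A$. The coefficient $q_A$ vanishes unless $|A\cap S|\le 2e$. By the Cauchy–Schwarz inequality,
$$(Eq_A)^2\le P(|A\cap S|\le2e)\,Eq_A^2.$$
Now $E\{q(Z)\mid\varepsilon\}=\sum_A(Eq_A)\varepsilon_A$. The limiting squared norm of its part of degree above $D$ is therefore at most
$$P\{{\rm Bin}(D,\rho)\le2e\}\lim Eq(Z)^2.$$
This is below $\eta^2/4$ for large $D$. Take $H$ to be the part of degree at most $D$. ∎

### A.3 Proof of Theorem 1

Let $\mathcal M_c$ be the set of probability measures of the form $\lambda*\mathcal N(0,1-c)$. This set is convex and weakly closed, and it increases with $c$. Metrize weak convergence by
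$${\rm dist}(\nu,\nu')=\sum_{h\ge1}2^{-h}|\nu(\varphi_h)-\nu'(\varphi_h)|,$$
where the $\varphi_h$ form a convergence-determining sequence of Lipschitz functions bounded by one. We prove that
$$E\,{\rm dist}(\nu_n,\mathcal M_{c_\rho})\to0. \tag{9}$$

*The case $\rho>0$.* Write $c=c_\rho$. It suffices to prove (9) along every free ultrafilter. Fix $m$ and $\eta$. By Lemmas 1 and 3, there are a finite vector $\mathbf F$ of flat homogeneous polynomials and continuous functions $\Psi_h$ such that
$$\lim\|\nu_n(\varphi_h)-\Psi_h(\mathbf F)\|_2\le\eta,\qquad h\le m. \tag{10}$$
We may truncate each $\Psi_h$ to $[-1,1]$. After orthonormalizing within each degree, we may write $\mathbf F=(F_1,\ldots,F_k,L)$ as in Lemma 2.

Pass to the limit law in that lemma, and condition on $(\Sigma,U,L)$. The variables $W_l=\sum_{j\ge1}F_l^{(j)}$ are independent normal variables with variances $1-(1-\rho)^{d_l}$. Write
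$${\rm Cov}(Z,W_l)={\rm Cov}(Z,F_l^{(2)})=\alpha_l\sqrt{b(d_l,2)}.$$
Bessel's inequality gives $\sum_l\alpha_l^2\le1$. The regression $\hat Z$ of $Z$ on $W=(W_l)$ thus has variance
$$v=\sum_l\alpha_l^2\,\frac{b(d_l,2)}{1-(1-\rho)^{d_l}}\le c.$$

The residual $Z-\hat Z$ is conditionally $\mathcal N(0,1-v)$ and independent of $W$. On an enlarged probability space, write it as $N+\sqrt{1-c}\,G$, with conditionally independent $N\sim\mathcal N(0,c-v)$ and $G\sim\mathcal N(0,1)$, both independent of $W$. Then $G$ is independent of $(\Sigma,U,L,W,N)$, and hence of $\mathbf F=(U+W,L)$ and $\hat Z+N$. So the conditional law $\bar\nu$ of $Z$ given $\mathbf F$ belongs to $\mathcal M_c$.

For every bounded continuous $g$, (10) implies in the limit that
$$\big|E[\{\varphi_h(Z)-\Psi_h(\mathbf F)\}g(\mathbf F)]\big|\le\eta\|g(\mathbf F)\|_2.$$
Hence $\|\bar\nu(\varphi_h)-\Psi_h(\mathbf F)\|_2\le\eta$. Define the Lipschitz function
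$$D(y)=\inf_{\nu\in\mathcal M_c}\sum_{h\le m}2^{-h}|y_h-\nu(\varphi_h)|.$$
In the limit law, $ED\{\Psi(\mathbf F)\}\le\eta$. Using (10) once more gives
$$\lim E\,{\rm dist}(\nu_n,\mathcal M_c)\le2\eta+2^{1-m}.$$
Since $m$ and $\eta$ are arbitrary, (9) follows.

*The case $\rho=0$.* Fix a small $\rho'>0$. Generate $S$ by first drawing a uniform set $S^+$ of size $\lceil n_2/\rho'\rceil$ and then drawing $S$ uniformly from $S^+$. Conditionally on $S^+$ and the responses outside it, $Z$ is an adaptive quadratic statistic with validation fraction tending to $\rho'$, and (3) still holds.

The first case applies to every sequence of such conditionings, so it holds uniformly over them. Thus the law $\nu_n^+$ of $Z$ given $(\varepsilon,S^+)$ satisfies $E\,{\rm dist}(\nu_n^+,\mathcal M_{c_{\rho'}})\to0$. Since $\nu_n=E(\nu_n^+\mid\varepsilon)$, convexity gives the same conclusion for $\nu_n$.

With $\beta=-d\log(1-\rho')\ge d\rho'$, formula (2) shows that $c_{\rho'}\le c_0/(1-\rho')^2$. Moreover, the distance from any element of $\mathcal M_{c'}$ to $\mathcal M_{c_0}$ tends to zero uniformly as $c'\downarrow c_0$, because the $\varphi_h$ are Lipschitz. Letting $\rho'\to0$ proves (9).

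*Conclusion.* The mean measure $E\nu_n$ tends to $\mathcal N(0,1)$, so $\nu_n$ is tight. By (9), every limit is $\lambda*\mathcal N(0,1-c_\rho)$ for some random $\lambda$. Comparing characteristic functions gives $E\lambda=\mathcal N(0,c_\rho)$. Given the data, the $Z_b$ are independent with law $\nu_n$. In the limit, draw $\sqrt{c_\rho}\,\zeta_b$ independently from $\lambda$ to obtain (1). ∎

### A.4 Proof of Corollary 1

Pass to a subsequence along which $\nu_n$ converges, and let $X$ be the limit of $\bar p$. We first show that
$$Ef(X)\le Ef(Q_B)\quad\text{for every convex }f. \tag{11}$$

For fixed $B$, use (1) and condition on $G_1,\ldots,G_B$. Each summand of $X$ is a decreasing function of one standard normal variable $\zeta_b$. Among all couplings with given marginals, the comonotone coupling maximizes the expectation of every convex function of the sum (Meilijson and Nádas, 1979). Here that coupling is $\zeta_1=\cdots=\zeta_B$, which proves (11).

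If $B\to\infty$, then $X=\int\Phi(-y/\sqrt{2-c})\,\lambda(dy)$. Jensen's inequality and $E\lambda=\mathcal N(0,c)$ give (11) with $Q_\infty$.

(a) Suppose that the event $A=\{X\le t_{\alpha,B}\}$ has probability $\alpha'>\alpha$. Let $y$ be the $\alpha'$-quantile of $Q_B$. By (11),
$$\alpha't_{\alpha,B}\ge E(X1_A)\ge\alpha'y-E(y-X)_+\ge\alpha'y-E(y-Q_B)_+=\alpha't_{\alpha',B}.$$
This is impossible, because $Q_B$ has a continuous law and so $t_{\alpha,B}$ is strictly increasing in $\alpha$. The portmanteau theorem finishes the proof.

(b) For the mean, (11) gives
$$P(X\le x)\le E(2x-Q_\infty)_+/x\le2P(Q_\infty\le2x).$$
For the median, note that the limit $\nu$ has no atoms. The fraction of *p*-values at most $x$ therefore converges to $\int g\,d\lambda$, where $g(y)=\Phi\{(y-z)/\sqrt{1-c}\}$. By Jensen's inequality,
$$P\Big(\int g\,d\lambda\ge\tfrac12\Big)\le4E\{g(\sqrt c\,\zeta)-\tfrac14\}_+\le3P(\sqrt c\,\zeta>z-1).\qquad∎$$

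### A.5 Proof of Theorem 2

Here the $\varepsilon_i$ are independent fair signs. Divide the observations into $M$ nearly equal parts, with $M$ fixed. On each part, we construct a training statistic $U$ and a validation statistic $Z$ whose values over repeated splits converge to
$$(U_b,Z_b)=(\sqrt\sigma,\sqrt r)\,F+(\text{independent, identically distributed centered Gaussian pairs}). \tag{12}$$
In (12), $F$ is standard normal and independent of the pairs, $\sigma,r>0$, and $U_b,Z_b$ are independent standard normal variables for each $b$. The limits for different parts will be independent. The test uses the part with the largest $U$.

*Step 1: This selection attains $r/(1-\sigma)$.* Let $z=-\Phi^{-1}(x)$ be large, and set
$$t=(z+2)/\sqrt r,\qquad u=\sqrt\sigma\,t-2,\qquad M=\lfloor1/\{10\Phi(-u)\}\rfloor.$$
Index the parts by $l$. Let $A_l$ be the event that $F_l\ge t$ and $\sum_{h\ne l}P(U_h>u\mid F_h)\le1/5$. Markov's inequality gives $P(A_l)\ge\Phi(-t)/2$.

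On $A_l$, each of the events $U_l\le u$ and $Z_l\le z$ has conditional probability at most $\Phi(-2)<1/40$ given $(F_1,\ldots,F_M)$. This shows that the $A_l$ are disjoint. It also shows that, on $A_l$, a split selects part $l$ and returns a value above $z$ with conditional probability at least $3/4$.

The selected statistics converge jointly by the continuous mapping theorem. Their limit is conditionally independent and identically distributed given $(F_1,\ldots,F_M)$, so $\nu_n$ converges in distribution to the corresponding conditional law. Therefore
$$\liminf_nP(p_{\rm med}\le x)\ge\tfrac12M\Phi(-t)=\exp\Big\{-\frac{(1-\sigma)z^2}{2r}+O(z)\Big\}=x^{(1-\sigma)/r+o(1)}.$$

*Step 2: Blocks.* Divide each part into $N$ blocks of size $d$, and let $\tau$ denote the product of the signs in a block. Take $d$ fixed if $\rho>0$, and $d=\lceil\beta n/n_2\rceil$ if $\rho=0$. In both cases $N\to\infty$.

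A block has *type* $j$ if it contains $j$ validation points. The limiting probability $q_j$ of type $j$ is binomial in the first case and Poisson with mean $\beta$ in the second. Types are independent across splits and asymptotically independent for any two blocks. Their joint frequencies over finitely many splits thus converge to products of the $q_j$, in any growing collection of blocks.

We now condition on the splits and use the central limit theorem for independent summands. Conditional independence of the parts then gives their independence in the limit.

*Step 3: Proof of (a).* Let
$$U=\frac{\sum_{\text{type }0}\tau}{\sqrt{Nq_0}},\qquad Z=\frac{\sum_{\text{type }2}\tau}{\sqrt{Nq_2}}.$$
The statistic $U$ depends only on the training set. The matrix of $Z$ is a signed matching with operator norm $(Nq_2)^{-1/2}$, so the selected $Z$ satisfies Definition 1.

For different splits, the limiting covariances of $(U_b,U_{b'})$, $(Z_b,Z_{b'})$, and $(U_b,Z_{b'})$ are $q_0$, $q_2$, and $\sqrt{q_0q_2}$. Within a split, $U$ and $Z$ are uncorrelated. Hence (12) holds with $\sigma=q_0$ and $r=q_2$. Maximizing $q_2/(1-q_0)$ over $d$ or $\beta$ gives $c_\rho$.

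*Step 4: Proof of (b).* Arrange the blocks of each part in $K$ nearly equal cells. Let $K\to\infty$ slowly enough that the cell sizes diverge and the type frequencies converge uniformly over the cells. In cell $k$, let $u_k$ and $v_k$ be the sums of $\tau$ over blocks of type 0 and type 1, respectively, each divided by the square root of its number of terms. Put
$$U=\frac{\sum_k(u_k^2-1)}{\sqrt{2K}},\qquad Z'=\frac{\sum_k(v_k^2-1)}{\sqrt{2K}}.$$

For normalized sums $y,y'$ of many independent bounded centered terms, ${\rm Cov}(y^2,y'^2)=2\,{\rm Cov}(y,y')^2+o(1)$, and all moments are bounded. Lyapunov's theorem over the cells gives (12) for $(U,Z')$, with $\sigma=q_0^2$ and $r=q_1^2$.

In the partitions below, all unused validation points form one extra group. Its contribution to $T$ is $O_p(1)$ and is negligible.

If $\rho>0$, take $d=1$ and use the cells of the selected part as groups. The standardized BAGofT statistic is $Z'+o_p(1)$, and
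$$\frac r{1-\sigma}=\frac{\rho^2}{1-(1-\rho)^2}=\frac{\rho}{2-\rho}.$$
This is the $d=2$ term of (2). The ratio of consecutive terms in (2) is less than $3(1-\rho)$, so this term is the largest when $\rho\ge2/3$.

If $\rho=0$, take the validation points in the type 1 blocks of cell $k$. Divide them into two groups according to the product of the training signs in their block. Let $N_\pm$ be the group sizes and $\xi_\pm$ the normalized group sums. Let $v_k'$ be the normalized sum of these validation signs over both groups. Then
$$\xi_+^2+\xi_-^2=v_k^2+v_k'^2+\frac{N_--N_+}{N_++N_-}(\xi_+^2-\xi_-^2).$$
Given the split, the last terms are independent over cells, centered, and of vanishing variance. The standardized BAGofT statistic is therefore $(Z'+Z'')/\sqrt2+o_p(1)$, where $Z''=\sum_k(v_k'^2-1)/\sqrt{2K}$.

Each $v_k'$ is uncorrelated with all sums of block products, because $d\ge2$. Its versions from different splits are asymptotically uncorrelated, because $n_2/n\to0$. So (12) holds with $\sigma=e^{-2\beta}$ and $r=\beta^2e^{-2\beta}/2$. The maximum of $r/(1-\sigma)$ over $\beta$ is $c_0/4$. Both constructions satisfy Condition 2.

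*Step 5: Proof of (c).* Take $d=1$ and one cell per part. The pair $(u_1,v_1)$ satisfies (12) with $\sigma=1-\rho$ and $r=\rho$, so $r/(1-\sigma)=1$. Use the selected part and its complement as the two groups. Then $p=e^{-T/2}\le e^{-v_1^2/2}$, and Step 1 applies with $z=\sqrt{2\log(1/x)}$. ∎

Finally, take $M=1$ in Step 3 and choose $d$ or $\beta$ to maximize $r=q_2$. Then
$$\bar p\to_d\Phi\big(-F\sqrt{r/(2-r)}\big)\quad\text{as }B\to\infty.$$
The 5% quantile of this limit gives the last row of Table 1. For $\rho=0$, we have $r=2e^{-2}$, and the tail exponent of the limit is $(2-r)/r=e^2-1$, as used in Section 5.
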